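# Coalitions over the Gaussian SIMO Interference Channel: The Worst-Case Subsidy Is Exactly Half a Nat per User

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stability of agreements among $K$ selfish users of a real Gaussian interference channel with single-antenna transmitters and any number of receive antennas. A group that leaves an agreement may use any point of its own capacity region, with the other users acting as full-power Gaussian noise. When side payments are allowed, the supremum over all such channels of the subsidy needed to keep every group from leaving is exactly half a nat ($\frac12\log_2e\approx0.72$ bit) per user. The channels that approach this value have many users and multi-antenna receivers. Without side payments, there is always a Pareto optimal achievable rate vector on which no group can improve by more than half a nat for all of its members. This margin cannot be reduced to zero, even with single-antenna receivers: we construct a channel on which every achievable rate vector is blocked by some group. All results allow arbitrary codes.

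## I. Introduction

Coding schemes for the interference channel (IC) require the users to agree on their codebooks and rates. Liu and Erkip [1] studied how two selfish users bargain for such an agreement when the alternative is to treat interference as noise. To explain why a negotiation might break down, they describe a larger network. There, treating interference as noise is the default, groups may coordinate their codes, and a user may abandon its partner for a third user. In their analysis the third user appears only through a probability of breakdown.

In this paper we make the other users part of the game. We ask whether the network has an agreement that no group wants to abandon and, if not, how large the incentive to leave must be.

Unilateral deviations on the IC were studied by Berry and Tse [2]. Deviations by groups have been studied mainly when explicit rate expressions are available. La and Anantharam [3] treated the Gaussian multiple-access channel, and Madiman [4] related cores of games to information inequalities. Mathur, Sankar and Mandayam [5] showed that the coalition of all users is stable when receivers decode jointly, and that it can be unstable when transmitters share messages; see also [6]. Closest to our model, Mochaourab and Jorswieck [7] studied approximate cores of the MISO IC with prescribed beamformers and noncooperating outsiders.

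Here, as in [1], the users share neither messages nor received signals. Each group may use its entire capacity region. These regions are unknown in general, and even the sum capacity can be a noncomputable number [8]. Nevertheless, for channels with single-antenna transmitters (SIMO channels) we prove the following.

- A subsidy of half a nat per user stabilizes every channel when side payments are allowed. Without them, some achievable rate vector is stable to within half a nat per user (Proposition 2).
- With side payments, no smaller constant works for all numbers of users and receive antennas (Proposition 3).
- Without side payments, an exactly stable rate vector need not exist, even when every node has one antenna (Proposition 4).

The upper bound comes from a scheme that runs arbitrary codes for overlapping groups at the same time. A transmitter chooses its codewords for the different groups jointly, as in Marton coding [9]. To do so we use planting, familiar from random constraint satisfaction [10], and the positivity of a two-block Gibbs sampler [11]. The constant comes from the determinant of a square Gaussian matrix, as does the high-SNR loss of fully loaded random spreading [12].

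The converses reduce arbitrary codes to covariance matrices. They use conditioning on a weak Gaussian observation, as in [13], and a Hermite expansion. Wydaeghe [8] uses such an expansion to replace weak interference by Gaussian noise, and also reduces an IC converse to a matrix problem.

Section II presents the model. Section III gives the coding scheme and the upper bounds, Section IV shows that the constant is sharp, and Section V constructs a channel with an empty core. Section VI concludes. The lemmas are proved in the appendices.

We use the following notation.

- Rates are in nats per real channel use, and $(x)^+=\max(x,0)$.
- $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean (for matrices, Frobenius) norm and inner product.
- For an $n\times n$ matrix, $\tau(A)=\frac1n\operatorname{tr}A$. Inequalities between symmetric matrices refer to the semidefinite order.

## II. System Model and Preliminaries

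### A. Channel Model

The set of users is $\mathcal N=\{1,\dots,K\}$. Over $n$ channel uses, receiver $i$ observes the $n\times r_i$ matrix

$$Y_i=\sum_{j=1}^K X_jh_{ij}^\top+Z_i .$$

Here $r_i$ is its number of antennas, and the gains $h_{ij}\in\mathbb R^{r_i}$ are fixed and known. The noise entries are i.i.d. $N(0,1)$, and each codeword $X_j\in\mathbb R^n$ satisfies $\|X_j\|^2\le n$. Messages are independent, and receiver $i$ decodes message $i$. The channel of [1] is the case $K=2$, $r_1=r_2=1$, with the powers absorbed into the gains.

### B. The Capacity Region of a Coalition

A *coalition* is a nonempty set $S\subseteq\mathcal N$. Its channel is obtained by replacing the inputs of all users outside $S$ by independent white $N(0,1)$ noise. The capacity region $\mathcal C_S\subset\mathbb R_+^S$ of this channel is compact and convex. For $K=2$, the largest rates in $\mathcal C_{\{1\}}$ and $\mathcal C_{\{2\}}$ form the disagreement point of [1].

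We use the two halves of the standard multi-letter description of capacity [14].

- **(F1)** If $R\in\mathcal C_S$ and $\eta>0$, then for all large $n$ the channel of $S$ has independent inputs with $E\|X_j\|^2\le n$ and $I(X_i;Y_i)\ge n(R_i-\eta)$ for all $i\in S$.
- **(F2)** If the inputs are independent given a time-sharing variable $Q$, and $E\|X_j\|^2\le n$, then the rates $\frac1nI(X_i;Y_i|Q)$ belong to the capacity region.

### C. Overview of Coalitional Games

Without side payments, the *$\epsilon$-core* is the set of $R\in\mathcal C_{\mathcal N}$ for which no coalition $S$ has an $R'\in\mathcal C_S$ with $R_i'>R_i+\epsilon$ for all $i\in S$. The *core* is the $0$-core. For $K=2$ it is the individual rational efficient frontier of [1], taken over the capacity region.

With side payments, coalition $S$ is worth its sum capacity $v(S)$. The *subsidy* $\sigma$ is the least number for which some $y\in\mathbb R^K$ satisfies

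$$\sum_{i\in\mathcal N}y_i=v(\mathcal N)+K\sigma,\qquad \sum_{i\in S}y_i\ge v(S)\quad\text{for all }S.$$

This is the cost of stability of [15], divided by the number of users.

Weights $\lambda_S\ge0$ are *balanced* if $\sum_{S\ni i}\lambda_S=1$ for every $i$. We need two classical results.

**Theorem 1** (Bondareva–Shapley duality [16]). *The quantity $v(\mathcal N)+K\sigma$ equals the maximum of $\sum_S\lambda_Sv(S)$ over balanced weights.*

**Theorem 2** (Scarf [17]). *For each coalition $S$, let $V(S)\subset\mathbb R^K$ be nonempty, closed, and closed under decreasing coordinates. Suppose that it constrains only the coordinates in $S$ and is bounded above in them. If $\bigcap_{\lambda_S>0}V(S)\subseteq V(\mathcal N)$ for all balanced weights, then some $x\in V(\mathcal N)$ is interior to no $V(S)$.*

The Nash bargaining solution used in [1] can be far from stable once $K=3$. Let receivers 1 and 2 hear $\sqrt P(X_1+X_2)$, and let receiver 3 hear $\sqrt P(X_1+X_2+X_3)$. After removing its own signal, receiver 3 can decode the other two messages. Hence $\mathcal C_{\mathcal N}$ is the three-user multiple-access region.

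The disagreement rates in this example are bounded, so the Nash solution gives each user $\frac16\ln P+O(1)$ as $P\to\infty$. Users 1 and 2 can each obtain more than $\frac14\ln P$ by leaving together.

## III. Stability to Within Half a Nat

### A. Time Sharing among Overlapping Coalitions

Balanced weights look like time fractions, but they usually cannot be scheduled. For example, the three pairs among three users, each with weight $\frac12$, would need $\frac32$ of the available time. Our first result realizes any balanced weights at a fixed cost.

**Proposition 1.** *Consider any channel of Section II-A. Let $\lambda$ be balanced, and let $R^S\in\mathcal C_S$ for each $S$. Then $\mathcal C_{\mathcal N}$ contains the vector*

$$R_i=\Big(\sum_{S\ni i}\lambda_SR_i^S-\frac12\Big)^+,\qquad i\in\mathcal N.$$

In the scheme, each coalition listens to its own random projections of the received block. A transmitter must produce the right codewords in the projections of all its coalitions at once. This is a square linear system $FX=C$, and solving it directly takes too much power. The next lemma solves it at unit power, up to a shift $D$ known to the receivers.

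**Lemma 1.** *Let $n$ be large, and let $F$ be an $n\times n$ matrix with i.i.d. $N(0,1/n)$ entries. Let $\mu$ be a probability density on $\mathbb R^n$ under which $E\|C\|^2\le n$ and $E\ln\|C\|\ge0$. There are random vectors $X,C,D\in\mathbb R^n$, jointly distributed with $F$, such that:*

*(a) $X\sim N(0,I)$ and $C\sim\mu$;*

*(b) $\|FX+D-C\|^2\le1/n$;*

*(c) $I(C;F,D)\le n/2+O(\sqrt n\ln n)$;*

*(d) $E\big\|E[\varphi(X,C)\mid F]\big\|^2\le n^{-1/4}E\|\varphi(X,C)\|^2$ for every square-integrable vector-valued $\varphi$ of mean zero.*

*Proof:* See Appendix A. ∎

Part (d) keeps the codewords of different users nearly independent, although the users share their projections.

*Proof of Proposition 1:* Since $\mathcal C_{\mathcal N}$ is closed, we may assume that $\lambda$ is rational. Fix $\eta>0$. By (F1), there is a common length $\ell$ such that each $S$ has independent inputs $B_j^S\in\mathbb R^\ell$, $j\in S$, with $E\|B_j^S\|^2\le\ell$ and

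$$I(B_i^S;Y_i^S)\ge\ell(R_i^S-\eta),\qquad i\in S. \tag{1}$$

Here $Y_i^S$ is the output of the channel of $S$. Mutual information is lower semicontinuous under weak convergence [18]. We may therefore scale the inputs slightly and add a little Gaussian noise, so that (1) holds with inputs that have bounded densities.

*Construction.* Let $n\to\infty$ through values for which all $\lambda_Sn/\ell$ are integers. Give coalition $S$ exactly $\lambda_Sn/\ell$ *slots*. Slot $k$ has an independent $\ell\times n$ matrix $F_k$ with i.i.d. $N(0,1/n)$ entries. Write $\mathbf F$ for the collection of all these matrices.

Because $\lambda$ is balanced, the matrices of the slots whose coalitions contain $j$ stack to an $n\times n$ matrix $F^{(j)}$. Let $\mu_j$ be the product, over those slots, of the laws of the corresponding $B_j^S$. For large $n$ it satisfies the hypotheses of Lemma 1.

Given $\mathbf F$, apply the lemma independently for each user to $(F^{(j)},\mu_j)$, obtaining $(X_j,C_j,D_j)$. Let $C_{j,k}$ and $D_{j,k}$ denote the blocks belonging to slot $k$.

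Put $Q=(\mathbf F,D_1,\dots,D_K)$. The pairs $(X_j,C_j)$ are independent given $Q$, and $E\|X_j\|^2=n$. The blocks of $C_i$ are independent by (a), and $I(C_i;Q)=I(C_i;F^{(i)},D_i)$. Thus (c) gives

$$I(X_i;Y_i|Q)\ge I(C_i;Y_i,Q)-I(C_i;Q)\ge\sum_kI(C_{i,k};Y_i,Q)-\frac n2-o(n), \tag{2}$$

where $k$ runs over the slots of user $i$.

*A single slot.* Let slot $k$ belong to $S\ni i$. By (b), receiver $i$ can compute from $(Y_i,Q)$ the matrix

$$F_kY_i+\sum_{j\in S}D_{j,k}h_{ij}^\top=\sum_{j\in S}C_{j,k}h_{ij}^\top+F_kW+o(1),\qquad W=Z_i+\sum_{j\notin S}X_jh_{ij}^\top. \tag{3}$$

We first identify the noise $F_kW$. Let $M_j=E[X_jX_j^\top/n\mid\mathbf F]$. Part (d), applied to $(XX^\top-I)/n$, shows that $E\|M_j\|^2\to0$. Hence, for $j\ne j'$,

$$E\big(\langle X_j,X_{j'}\rangle/n\big)^2=E\langle M_j,M_{j'}\rangle\to0 .$$

It follows that $W^\top W/n\to I+\sum_{j\notin S}h_{ij}h_{ij}^\top$ in probability.

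Users outside $S$ do not use $F_k$, so $W$ is independent of $F_k$. Given $W$, the rows of $F_kW$ are i.i.d. $N(0,W^\top W/n)$. Thus $F_kW$ converges in law to the total noise in the channel of $S$.

Given $\mathbf F$, the variables $C_{j,k}$, $j\in S$, and $F_kW$ are independent. By (d), $E[\varphi(C_{j,k})\mid\mathbf F]\to E\varphi(B_j^S)$ in $L^2$ for every bounded $\varphi$. The joint characteristic function therefore factorizes in the limit. So $C_{i,k}$ and the matrix (3) converge jointly in law to $(B_i^S,Y_i^S)$.

This convergence holds along every sequence of slots of $S$. By lower semicontinuity and (1), each term of (2) belonging to $S$ is at least $\ell(R_i^S-\eta)-o(1)$, uniformly in $k$. There are $\lambda_Sn/\ell$ such terms. Apply (F2) and let $\eta\to0$. ∎

### B. Stable Agreements

**Proposition 2.** *Every channel of Section II-A has $\sigma\le\frac12$, and its $\frac12$-core contains a Pareto optimal point of $\mathcal C_{\mathcal N}$.*

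*Proof:* Apply Proposition 1 to sum-rate optimal vectors $R^S$. This gives $\sum_S\lambda_Sv(S)\le v(\mathcal N)+K/2$, so $\sigma\le\frac12$ by Theorem 1.

Let $V(\mathcal N)$ consist of the vectors lying below a point of $\mathcal C_{\mathcal N}$. For $S\ne\mathcal N$, let

$$V(S)=\{x:\ \text{some }R\in\mathcal C_S\text{ has }x_i\le R_i-\tfrac12\text{ for all }i\in S\}.$$

The inclusion required by Theorem 2 is trivial when $\lambda_{\mathcal N}>0$, and otherwise follows from Proposition 1. Take the resulting $x$ and a Pareto optimal $R^*\ge x$ in $\mathcal C_{\mathcal N}$. If some $S$ could improve on $R^*$ by more than $\frac12$ in every coordinate, then $x$ would be interior to $V(S)$. ∎

In particular, suppose that along a sequence of channels with $\mathrm{SNR}\to\infty$, all the regions $\mathcal C_S/(\frac12\ln\mathrm{SNR})$ converge in Hausdorff distance. Any limit point of the normalized $R^*$ then lies in the exact core of the resulting generalized degrees of freedom game.

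## IV. Optimality of the Constant

### A. Two Converse Tools

The first lemma says that, after a little side information is revealed, a sum of many weak signals has nearly Gaussian entropy. The error per channel use does not depend on the block length or the codes.

**Lemma 2.** *Let $X_1,\dots,X_K\in\mathbb R^n$ be independent with $E\|X_j\|^2\le n$, and let $T\ge1$ be an integer. There are observations $U_j$ of $X_j$, made with independent noises, such that the matrices $\Sigma_j=E\operatorname{Cov}(X_j|U_j)$ satisfy*

$$I(X_j;U_j)\le\frac n{2T},\qquad \tau(\Sigma_j)\le1,\qquad \Sigma_j\le T^2I.$$

*Write $U=(U_j)_j$. Whenever $0\le a_j\le T^{-4}$, $a\ge\max(1,\sum_ja_j)$, and $Z\sim N(0,I)$ is independent of everything else,*

$$h\Big(\sum_j\sqrt{a_j}X_j+Z\,\Big|\,U\Big)\ge\frac12\ln\det\Big[2\pi e\Big(I+\sum_ja_j\Sigma_j\Big)\Big]-\frac{5a^2n}{T}.$$

*Proof:* See Appendix B. ∎

The second lemma bounds the volume spanned by independently drawn subspaces, whatever their distribution.

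**Lemma 3.** *For every $\eta>0$ there is $z_0\in(0,1)$ such that the following holds for all large $d$ and every $n$. If $\Pi_1,\dots,\Pi_d$ are i.i.d. random orthogonal projections on $\mathbb R^n$ with $E\tau(\Pi_1)\le1/(d-1)$, then*

$$E\,\tau\ln(z_0I+\Pi_1+\dots+\Pi_d)\le-1+\eta .$$

*Proof:* See Appendix C. ∎

### B. Channels That Need Half a Nat

**Proposition 3.** *The supremum of $\sigma$ over all channels of Section II-A, with any numbers of users and receive antennas, is $\frac12$. Consequently, the constant in Proposition 1 cannot be reduced for this class.*

*Proof:* By Proposition 2, only the lower bound remains.

*The channel.* There are $M$ groups of $m$ *interferers*. The receiver of an interferer hears only its own signal, at SNR $P$.

There are also $N_c$ *clients*, divided equally among the $d$-element subsets $A\subset\{1,\dots,M\}$. Clients cause no interference. A client of type $A$ with input $X$ has one antenna for each $k\in A$, on which it receives

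$$\sqrt P\,X+\sqrt{P/m}\sum_{j\text{ in group }k}X_j+Z_k .$$

Put $w=Mm/N_c$, $\Lambda=\ln P$ and $c_0=3+\ln2d$.

Fix a small $\eta>0$ and choose the parameters in the following order.

1. Take $z_0$ and $d\ge\max(2,1/\eta)$ from Lemma 3.
2. Take $M$ so large that all projections $\Pi_1,\dots,\Pi_M$ with average $\tau(\Pi_k)$ at most $1/(d-1)$ satisfy
$$\operatorname*{avg}_A\ \tau\ln\Big(z_0I+\sum_{k\in A}\Pi_k\Big)\le-1+2\eta. \tag{4}$$
This is possible because sampling with and without replacement differ by at most $d^2/M$ in total variation, and the averaged quantity lies in $[\ln z_0,\ln(d+1)]$.
3. Take a positive rational $w\le\eta/(2+c_0)$.
4. Take $P$ with $2dP^{-1/2}\le z_0$ and $2dc_0/(w\Lambda)\le1/(d-1)$.
5. Take an integer $T\ge(10dP^2+1)/\eta$. Then take $m\ge PT^4$ such that $N_c=Mm/w$ is a multiple of $\binom Md$.

*What the coalitions achieve.* Let $S_k$ consist of group $k$ and all clients whose type contains $k$. If group $k$ is silent, each of these clients achieves rate at least $\Lambda/2$ from antenna $k$. An interferer alone also achieves $\Lambda/2$.

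Give weight $1/d$ to each $S_k$ and weight $1-1/d$ to each single interferer. These weights are balanced, so Theorem 1 gives

$$2\big(v(\mathcal N)+K\sigma\big)\ge N_c\big[\Lambda+w(1-1/d)\Lambda\big]. \tag{5}$$

*Reduction to matrices.* Take any independent inputs and apply Lemma 2 to the interferers. Let $\bar\Sigma_k$ be the average of $\Sigma_j$ over group $k$, and put

$$E_k=(I+P\bar\Sigma_k)^{-1},\qquad E_A=\sum_{k\in A}E_k .$$

For an interferer, $I(X_j;Y_j)\le I(X_j;U_j)+\frac12\ln\det(I+P\Sigma_j)$. By concavity, the average of $\frac2nI(X_j;Y_j)$ over group $k$ is at most $-\tau\ln E_k+1/T$.

For a client of type $A$ with input covariance $\Sigma$, we have $I(X;Y)\le I(X;Y|U)$. Bound $h(Y|U)$ by the Gaussian entropy. The interference terms on the $d$ antennas are independent given $U$, so Lemma 2 bounds $h(Y|X,U)$ from below. This gives

$$\begin{aligned}\frac2nI(X;Y)&\le\frac1n\ln\det(I+P\Sigma E_A)+\frac{10dP^2}T\\&\le\Lambda+\frac1d+\tau\ln\Big(E_A+\frac dPI\Big)+\frac{10dP^2}T .\end{aligned}$$

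The second line uses $\det(I+\Sigma B)\le\det(\Sigma+I/d)\det(B+dI)$ for $B\ge0$, together with $\tau(\Sigma)\le1$.

Define

$$c=\operatorname*{avg}_A\tau\ln\Big(E_A+\frac dPI\Big),\qquad b=-\operatorname*{avg}_k\tau\ln E_k-(1-1/d)\Lambda .$$

Summing over all users yields

$$\frac2n\sum_iI(X_i;Y_i)\le N_c\big[\Lambda+w(1-1/d)\Lambda+c+wb+2\eta\big]. \tag{6}$$

*The bound $c+wb\le-1+3\eta$.* Let $\Pi_k(x)$ project onto the eigenvectors of $E_k$ with eigenvalue above $e^{-x}$. Then $E_k\le\Pi_k(x)+e^{-x}I$, and $\rho(x)=\operatorname{avg}_k\tau(\Pi_k(x))$ is nondecreasing. Set

$$\alpha=\int_0^\Lambda\big(1-d\rho(x)\big)^+dx,\qquad\beta=\int_0^\Lambda\big(d\rho(x)-1\big)^+dx .$$

We have $-\operatorname{avg}_k\tau\ln E_k=\int_0^\infty(1-\rho(x))\,dx$. Since $\tau(E_k^{-1})\le1+P$, Markov's inequality gives $1-\rho(x)\le(1+P)e^{-x}$. Therefore

$$b\le2+(\alpha-\beta)/d .$$

On average over $A$, at least a fraction $(1-d\rho(x))^+$ of the eigenvalues of $E_A$ are at most $de^{-x}$. Every $u\in[0,d]$ satisfies

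$$\ln(u+d/P)\le\ln2d-\int_0^\Lambda\mathbf 1\{u\le de^{-x}\}\,dx .$$

Hence $c\le\ln2d-\alpha$.

We may assume that $c+wb>-1$. The two bounds then give $\alpha/2+w\beta/d\le c_0$. In particular, $wb\le w(2+c_0)\le\eta$.

Monotonicity gives $\beta\ge\frac\Lambda2\big(d\rho(\Lambda/2)-1\big)$, so $\rho(\Lambda/2)\le1/(d-1)$ by the choice of $P$. Also

$$E_A+\frac dPI\le z_0I+\sum_{k\in A}\Pi_k(\Lambda/2).$$

Now (4) yields $c\le-1+2\eta$, which proves the bound.

Combining this bound with (5), (6) and (F1) gives $2K\sigma\ge N_c(1-5\eta)$. Since $K=(1+w)N_c\le(1+\eta)N_c$, the result follows as $\eta\to0$. ∎

## V. A Single-Antenna Channel with an Empty Core

We now return to single-antenna receivers and to agreements without side payments. The construction has three groups of users. Any two can gain by coordinating their powers, but the three resulting schemes are incompatible.

### A. Three Incompatible Power Patterns

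Divide the coordinates of $\mathbb R^{18}$ into three groups of six, and define a linear map $L:\mathbb R^3\to\mathbb R^{18}$ as follows. In group $g$, with $\{j,k\}=\{1,2,3\}\setminus\{g\}$, the coordinates of $Ly$ are

$$-y_j-y_k,\qquad \frac{y_j+y_k}2\ \ (\text{three times}),\qquad -y_j+\frac{y_k}2,\qquad -y_k+\frac{y_j}2 . \tag{7}$$

The map $L$ is injective, and its range is orthogonal to the all-ones vector $\mathbf 1$. Thus each $x\in\mathbb R^{18}$ is uniquely $\bar x\mathbf 1+Ly+z$, with $z$ orthogonal to $\mathbf 1$ and to the range of $L$.

For $\kappa>0$, let $q$ be the symmetric matrix with $x^\top qx=\|y\|^2-\kappa\|z\|^2$. Note that $q\mathbf 1=0$.

**Lemma 4.** *There are $\kappa>0$ and $\gamma\in(0,1)$ such that the following holds in every dimension. Let $0\le H_1,\dots,H_{18}\le36I$ have average $\bar H$. If $|\tau(H_\alpha)-1|\le\gamma$ for all $\alpha$ and $\tau((\bar H-I)^2)\le\gamma$, then*

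$$\sum_{\alpha,\beta}q_{\alpha\beta}\,\tau(H_\alpha H_\beta)\le3-\gamma .$$

*Proof:* See Appendix D. ∎

### B. Every Agreement Is Blocked

**Proposition 4.** *There is a Gaussian IC with finitely many users, one antenna at every node, and $h_{ij}=h_{ji}$, whose core is empty.*

*Proof:* Fix $\kappa$ and $\gamma$ from Lemma 4, and a rational $\phi\in(0,\gamma/16]$. Let $\varepsilon$ be small and $T=\lceil\varepsilon^{-4}\rceil$. Take 18 classes of $m$ users, where $K=18m\ge2T^4$ and $\phi m$ is an integer. For distinct users $i$ and $j$ in classes $\alpha$ and $\beta$, choose positive gains with

$$h_{ii}^2=\varepsilon^2,\qquad h_{ij}^2=\frac{1-18\varepsilon q_{\alpha\beta}}K\le\frac2K .$$

Describe a rate $R_i$ by its *gain* $g_i$, defined by

$$\frac{2R_i}{\varepsilon^2}=\frac12+\frac\varepsilon4g_i .$$

Let $\bar g_\alpha$ be the average gain in class $\alpha$. All implied constants below depend only on $\kappa$, $\gamma$ and $\phi$.

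*Step 1: the total gain is limited.* We show that every $R\in\mathcal C_{\mathcal N}$ satisfies

$$\sum_\alpha\bar g_\alpha\le3-\gamma+O(\varepsilon). \tag{8}$$

Lemma 2 and the Gaussian bound on $h(Y_i|U)$ give

$$\frac1nI(X_i;Y_i)\le\frac{\varepsilon^2}2\tau(\Sigma_iN_i^{-1})+\frac{21}T,\qquad N_i=I+\sum_{j\ne i}h_{ij}^2\Sigma_j .$$

Let $\Sigma_\alpha$ be the class averages, $\bar\Sigma$ the overall average, and $B=I+\bar\Sigma$. Put $N_\alpha=B-\varepsilon\sum_\beta q_{\alpha\beta}\Sigma_\beta\ge I$. For $i$ in class $\alpha$, the bound $\Sigma_i\le T^2I$ gives $N_i\ge(1-T^{-2})N_\alpha$. By (F1), it therefore suffices to bound $\sum_\alpha\tau(\Sigma_\alpha N_\alpha^{-1})$ by $9+\frac\varepsilon4(3-\gamma)+O(\varepsilon^2)$.

Set $H_\alpha=2B^{-1/2}\Sigma_\alpha B^{-1/2}$, so that $0\le H_\alpha\le36I$. Expand the inverse and use the identity

$$\frac x{1+x}=\frac12+\frac{x-1}4-\frac{(x-1)^2}{4(1+x)} .$$

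This gives

$$\sum_\alpha\tau(\Sigma_\alpha N_\alpha^{-1})=9-\frac92\Delta+\frac\varepsilon4\sum_{\alpha,\beta}q_{\alpha\beta}\tau(H_\alpha H_\beta)+O(\varepsilon^2), \tag{9}$$

where $\Delta=1-\tau(\bar\Sigma)+\tau\big((\bar\Sigma-I)^2B^{-1}\big)\ge0$.

Since $\bar H-I=(\bar\Sigma-I)B^{-1}$, we have $\tau((\bar H-I)^2)\le\Delta$. Also $0\le1-\tau(\Sigma_\alpha)\le18\Delta$. From $\Sigma_\alpha\le18\bar\Sigma$ and the Cauchy–Schwarz inequality,

$$|\tau(H_\alpha)-\tau(\Sigma_\alpha)|=\big|\tau\big(\Sigma_\alpha(I-\bar\Sigma)B^{-1}\big)\big|\le18\,\tau|I-\bar\Sigma|\le18\sqrt{2\Delta}.$$

Thus Lemma 4 applies to (9) whenever $\Delta$ is below a constant depending on $\gamma$. For larger $\Delta$, the value of (9) is below 9 when $\varepsilon$ is small. This proves (8).

*Step 2: choosing a coalition.* Suppose that $R$ is in the core. A user alone achieves gain $O(\varepsilon)$, because $q\mathbf 1=0$. Hence $g_i\ge-O(\varepsilon)$ for all $i$.

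By (8), for small $\varepsilon$ every $\bar g_\alpha$ is at most 3, and the twelve classes of some two groups have $\sum\bar g_\alpha\le2-\gamma/2$. We may assume that these are groups 2 and 3.

From each of the twelve classes, remove the $\phi m$ users with the largest gains. Let $S$ be the set of remaining users in these classes. Then $-1\le g_i\le4/\phi$ on $S$, and the average of $g_i$ over $S$ is at most $(2-\gamma/2)/12$.

*Step 3: earning a surplus.* The members of $S$ use Gaussian inputs with time-varying powers $p_i\le3$ and treat interference as noise. Outsiders have power 1. Let $p\in\mathbb R^{18}$ be the vector of class-average powers and $\bar p$ its mean. A member in class $\alpha$ achieves a rate $R_i'$ with

$$\frac{2R_i'}{\varepsilon^2}=E\,\frac{p_i}{1+\bar p-\varepsilon(qp)_\alpha}+O(\varepsilon^2), \tag{10}$$

where the expectation is over time.

During a fraction $1-\phi$ of the time, let $y=(y_1,0,0)$, with $y_1=1$ for two thirds of this period and $y_1=-2$ for the rest. A member in class $\alpha$ uses power $1+(Ly)_\alpha$. This power lies in $[0,3]$ and has mean 1.

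Since $Ly$ vanishes on group 1, we have $p=\mathbf 1+(1-\phi)Ly$ and $\bar p=1$. By (10), this period contributes $b_i+O(\varepsilon)$ to the gain of user $i$, where

$$b_i=(1-\phi)^2E\big[(Ly)_\alpha(qLy)_\alpha\big].$$

Because $E\|y\|^2=2$, the average of $b_i$ over $S$ is $2(1-\phi)^2/12\ge(2-\gamma/4)/12$. The average $s$ of $b_i-g_i$ over $S$ is therefore at least $\gamma/48$.

*Step 4: distributing the surplus.* Put $t_i=g_i-b_i+s$. These numbers are $O(1)$ and sum to zero over $S$. Let $\nu=|S|/K=\frac23(1-\phi)$, and set

$$u=\varepsilon^{2/3},\qquad\theta_i=u-\frac{\varepsilon t_i}{\phi\nu u}=O(\varepsilon^{1/3}).$$

During the remaining fraction $\phi$ of the time, the members use powers $1\pm\theta_i$. The sign is common to all members and takes each value for half of this period.

Then $\bar p=1\pm\nu u$ and $qp=O(\varepsilon^{1/3})$. Over this period the expectation in (10) is

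$$\frac{2-\theta_i\nu u}{4-\nu^2u^2}+O(\varepsilon^{4/3})=\frac12+\frac{\varepsilon t_i}{4\phi}+O(\varepsilon^{4/3}).$$

The total gain of member $i$ is thus

$$b_i+t_i+O(\varepsilon^{1/3})=g_i+s+O(\varepsilon^{1/3}).$$

For small $\varepsilon$, chosen independently of $R$, this exceeds $g_i$ for every $i\in S$. So $R$ is not in the core. ∎

The $\epsilon$-cores are nested compact sets whose intersection is the core. This channel therefore also has an empty $\epsilon$-core for some $\epsilon>0$.

## VI. Conclusions

We studied whether selfish users can agree on codes and rates when any group may leave and treat the rest as Gaussian noise. For channels with single-antenna transmitters, there is always an agreement that is stable to within half a nat per user. With side payments and unrestricted numbers of receive antennas, this constant is exact.

We have not determined the best constant without side payments. Propositions 2 and 4 place it in $(0,\frac12]$, even when the receivers have one antenna. It also remains open whether the subsidy can approach $\frac12$ with single-antenna receivers, and how few users suffice for an empty core.

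## Appendix A: Proof of Lemma 1

Let $G$ have the law of $F$. Let $X_0\sim N(0,I)$ and $C_0\sim\mu$ be independent of $G$ and of each other. Plant the solution $X_0$ by setting

$$H=G+\frac{(C_0-GX_0)X_0^\top}{\|X_0\|^2},\qquad\text{so that }HX_0=C_0 .$$

Put $T=\lceil\sqrt n\rceil$. Starting from $G_0=F$, generate the Markov chain $G_0,H_0,G_1,H_1,\dots,H_T$ by alternating the conditional laws of $H$ given $G$ and of $G$ given $H$. Finally, draw $(X,C)$ from the law of $(X_0,C_0)$ given $H=H_T$.

The triple $(H_T,X,C)$ has the law of $(H,X_0,C_0)$. This proves (a) and shows that $H_TX=C$.

*Part (b).* Each step changes the matrix by rank at most one. Thus $C-FX=(H_T-F)X$ lies in a subspace of dimension at most $2T+1$ determined by $(F,H_T)$. Round its coordinates in an orthonormal basis of that subspace to multiples of $1/n$, and call the result $D$. The squared error is at most $(2T+1)/n^2\le1/n$.

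*Part (c).* Given $(F,H_T)$, the vector $D$ is specified by at most $2T+1$ integers. Their second moments are polynomial in $n$, so their entropy is $O(T\ln n)$. By the Markov property,

$$I(C;F,D)\le I(C_0;H)+O(T\ln n).$$

Let $f$ be the $N(0,I)$ density, and let $f_x$ be the $N(0,\|x\|^2I/n)$ density, which is the density of $Gx$. The vector $Gx$ is independent of the restriction of $G$ to $x^\perp$. Hence $(H,X_0)$ has density $\mu(Hx)/f_x(Hx)$ with respect to the law of $(G,X_0)$.

Change variables from $x$ to $c=Hx$. With respect to $\operatorname{law}(G)\otimes\mu$, the pair $(H,C_0)$ then has density $f(x)/(|\det H|f_x(c))$, where $x=H^{-1}c$. Mutual information is at most the relative entropy to any product measure, so

$$I(C_0;H)\le E\Big[-\frac{\|X_0\|^2}2+\frac n2\ln\frac{\|X_0\|^2}n+\frac{n\|C_0\|^2}{2\|X_0\|^2}\Big]-E\ln|\det H| .$$

The first expectation is at most $-\frac n2+\frac{n^2}{2(n-2)}=O(1)$.

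In an orthonormal basis beginning with $X_0/\|X_0\|$, the columns of $H$ are $C_0/\|X_0\|$ and $n-1$ independent $N(0,I/n)$ vectors. By Gram–Schmidt, $(\det H)^2$ has the law of

$$\frac{\|C_0\|^2}{\|X_0\|^2}\prod_{k=1}^{n-1}\frac{\chi_k^2}n .$$

Using $E\ln\chi_k^2\ge\ln k-2/k$, Stirling's formula and $E\ln\|C_0\|\ge0$, we get $-E\ln|\det H|\le n/2+O(\ln n)$. This proves (c).

*Part (d).* Define the contraction $(\mathcal Ag)(H)=E[g(G)\mid H]$ between the $L^2$ spaces of $G$ and $H$. Put $\mathcal B=\mathcal A\mathcal A^*$, so that $0\le\mathcal B\le1$. Let $\psi(H)=E[\varphi(X_0,C_0)\mid H]$.

By construction, $E[\varphi(X,C)\mid F]=(\mathcal A^*\mathcal B^T\psi)(F)$, where $\mathcal B^T$ is the $T$-th power. With $g=\mathcal A^*\mathcal B^{2T}\psi$, its squared $L^2$ norm is

$$E\langle\psi(H),\mathcal Ag(H)\rangle=E\big\langle\varphi(X_0,C_0),\ \mathcal Ag(H)-g(G)\big\rangle. \tag{11}$$

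We could subtract $g(G)$ because $\varphi(X_0,C_0)$ has mean zero and is independent of $G$.

Since $x^k(1-x)\le1/k$ on $[0,1]$, the spectral theorem gives

$$E\|\mathcal Ag(H)-g(G)\|^2=E\big\langle\psi,(\mathcal B^{4T+1}-\mathcal B^{4T+2})\psi\big\rangle\le\frac{E\|\varphi\|^2}{T}.$$

Applying the Cauchy–Schwarz inequality to (11) proves (d). ∎

## Appendix B: Proof of Lemma 2

Observe $X_j/T$ repeatedly in independent standard Gaussian noise. The minimum mean-square error for $X_j$ is nonincreasing and at most $n$. So for some $l_j\in\{1,\dots,T\}$, observation number $l_j+1$ reduces it by at most $n/T$.

Let $U_j$ consist of the first $l_j$ observations. The Gaussian capacity bound gives $I(X_j;U_j)\le n/(2T)$, and linear estimation gives $\Sigma_j\le T^2I$. Clearly $\tau(\Sigma_j)\le1$.

Write the next observation as $V_j=X_j/T+\zeta_j$, and put

$$\tilde X_j=X_j-E[X_j|U_j],\qquad M_j=E[\tilde X_j\mid U_j,V_j],\qquad\Sigma_j'=E\operatorname{Cov}(X_j\mid U_j,V_j).$$

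Then $E\|M_j\|^2\le n/T$. The vector $\tilde X_j$ is independent of $\zeta_j$, and $\tilde X_j-M_j$ is orthogonal to $V_j$. It follows that

$$E[M_j\zeta_j^\top]=\Sigma_j'/T. \tag{12}$$

For $u\ge1$, let $W=\sum_j\sqrt{a_j}\tilde X_j+\sqrt u\,Z$. Let $f=f(W,U)\in\mathbb R^n$ satisfy $E\|f\|^2\le1$. Write $\xi=(X_j,U_j)_j$.

Fix $j$ and put $\theta_j=T\sqrt{a_j/u}\le1$. Without changing the law of $(\xi,Z)$, we may take $Z=\theta_j\zeta_j+\sqrt{1-\theta_j^2}\,Z'$ with an independent $Z'$. Then $(W,U)$ depends on $X_j$ only through $(U_j,V_j)$. Hence $E\langle f,\tilde X_j\rangle=E\langle f,M_j\rangle$.

Given $\xi$, expand $f$ in Hermite polynomials of $Z$ and $M_j$ in Hermite polynomials of $\zeta_j$. Terms of different degrees are orthogonal, and the inner product in degree $k$ carries a factor $\theta_j^k$. Thus

$$\Big|E\langle f,\tilde X_j\rangle-E\langle f_0,M_{j0}\rangle-\theta_jE\langle f_1,M_{j1}\rangle\Big|\le\theta_j^2\sqrt{n/T}, \tag{13}$$

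where

$$f_0=E[f|\xi],\quad f_1=E[fZ^\top|\xi],\quad M_{j0}=E[M_j|\xi],\quad M_{j1}=E[M_j\zeta_j^\top|\xi].$$

By Bessel's inequality, $f_0$ and $f_1$ have $L^2$ norm at most 1, and $M_{j0}$ and $M_{j1}$ have $L^2$ norm at most $\sqrt{n/T}$. The pairs $(M_{j0},M_{j1})$ are independent across $j$, and $EM_{j0}=0$.

Multiply (13) by $\sqrt{a_j}$ and sum over $j$. There are three errors.

- The degree-zero terms contribute at most $\sqrt{an/T}$, by independence.
- Replacing each $M_{j1}$ by its mean (12) costs at most $T(\sum_ja_j^2)^{1/2}\sqrt{n/T}\le\sqrt{an/T}$.
- The remainders contribute at most $a\sqrt{n/T}$, since $\sqrt{a_j}\,\theta_j^2\le a_j$.

With $N'=uI+\sum_ja_j\Sigma_j'$, we conclude that

$$\big|E\langle f,\ W-N'Z/\sqrt u\rangle\big|\le3a\sqrt{n/T}.$$

The negative score of $W$ given $U$ is $\rho=E[Z\mid W,U]/\sqrt u$. Since $f$ was arbitrary and $N'\ge uI$,

$$E\|\rho-N'^{-1}W\|^2\le\frac{9a^2n}{Tu^2}.$$

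Let $N_u=E[WW^\top]=uI+\sum_ja_j\Sigma_j$. Because $E[\rho W^\top]=I$, the best linear approximation of $\rho$ by $W$ is $N_u^{-1}W$. Hence

$$E\|\rho\|^2-\operatorname{tr}N_u^{-1}=E\|\rho-N_u^{-1}W\|^2\le\frac{9a^2n}{Tu^2}.$$

The difference $\frac12\ln\det(2\pi eN_u)-h(W|U)$ tends to zero as $u\to\infty$. By de Bruijn's identity, its derivative is $-\frac12(E\|\rho\|^2-\operatorname{tr}N_u^{-1})$. Its value at $u=1$ is therefore at most $9a^2n/(2T)$. ∎

## Appendix C: Proof of Lemma 3

We use a one-sided form of the resolvent argument for the Marchenko–Pastur law [19]. Fix $\varepsilon,z\in(0,1)$ and $z'>1$. Put

$$J=d\,E\Pi_1+\varepsilon I,\qquad A_i=J^{-1/2}\Pi_iJ^{-1/2},\qquad B=\sum_{i=1}^dA_i,\qquad z_0=z\varepsilon .$$

Then $EA_i\le I/d$ and $z_0I\le zJ$. Since $\tau\ln J\le\ln\tau(J)\le\varepsilon+1/(d-1)$,

$$\tau\ln\Big(z_0I+\sum_i\Pi_i\Big)\le\varepsilon+\frac1{d-1}+\tau\ln(zI+B). \tag{14}$$

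For $u\in[z,z']$, define

$$m(u)=E\tau\big((uI+B)^{-1}\big),\qquad R=(uI+B-A_d)^{-1},\qquad\Xi=A_d^{1/2}RA_d^{1/2}.$$

Symmetry and the matrix inversion lemma give

$$1-u\,m(u)=d\,E\tau\big(\Xi(I+\Xi)^{-1}\big).$$

The matrices $R$ and $A_d$ are independent, so $d\,E\tau(\Xi)\le E\tau(R)$. The difference $R-(uI+B)^{-1}$ lies between $0$ and $I/u$, and its rank is at most that of $\Pi_d$. Thus $E\tau(R)\le m(u)+1/(u(d-1))$.

For $a\in(0,1)$, apply the tangent-line bound $\frac x{1+x}\le(1-a)^2+a^2x$ to the nonzero eigenvalues of $\Xi$. Their expected number is at most $n/(d-1)$. We obtain

$$1-u\,m(u)\le(1-a)^2+a^2m(u)+O(1/d),$$

with a constant depending only on $z$. Choose $a=a(u)$ so that $u=a^2/(1-a)$. Then $m(u)\ge(1-a)/a-O(1/d)$.

The function $\Phi(u)=a-1-\ln(1-a)$ has derivative $(1-a)/a$ with respect to $u$. Since $E\tau(B)\le1$,

$$\begin{aligned}E\tau\ln(zI+B)&=E\tau\ln(z'I+B)-\int_z^{z'}m(u)\,du\\&\le\ln(z'+1)-\Phi(z')+\Phi(z)+O(1/d).\end{aligned}$$

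Here the implied constant depends only on $z$ and $z'$.

Finally, $\Phi(z)\to-1$ as $z\to0$, and $\Phi(z')-\ln(z'+1)\to0$ as $z'\to\infty$. Choose $\varepsilon$ and $z$ small, then $z'$ large, and then $d$ large. The lemma follows from (14). ∎

## Appendix D: Proof of Lemma 4

Suppose that the lemma fails. Take a sequence of counterexamples with $\kappa\to\infty$ and $\gamma\to0$. Decompose each of them entrywise as

$$H_\alpha=\bar H+(Ly)_\alpha+z_\alpha ,$$

where $y_1,y_2,y_3$ and the $z_\alpha$ are symmetric matrices of bounded operator norm. The failed inequality reads

$$\sum_k\tau(y_k^2)-\kappa\sum_\alpha\tau(z_\alpha^2)>3-\gamma .$$

Hence $\tau(z_\alpha^2)\to0$ and $\sum_k\tau(y_k^2)\ge3-o(1)$.

Consider the real algebra of matrix sequences of bounded operator norm. The sequences $V$ with $\tau(V^\top V)\to0$ form a proper two-sided ideal. In the quotient algebra, $H_\alpha=1+(Ly)_\alpha$. The trace hypotheses and the injectivity of $L$ also give $\tau(y_k)\to0$.

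Fix a group, with indices $j$ and $k$. Let $A,B,C,D$ be the matrices $H_\alpha$ for the four expressions in (7), in that order. Put $s=\tau(y_j^2)+\tau(y_k^2)$ and $c=\tau(y_jy_k)$. Expanding the products gives

$$\tau(AB)=1-\frac s2-c+o(1),\qquad\tau(CD)=1-\frac s2+\frac54c+o(1).$$

Summed over the three groups, $5\tau(AB)+4\tau(CD)$ equals $9\big(3-\sum_k\tau(y_k^2)\big)+o(1)\le o(1)$. Each of these traces is nonnegative, so each tends to zero.

Since $\tau\big((AB)^\top AB\big)\le36^2\tau(AB)$, and likewise for $CD$, we have $AB=0$ and $CD=DC=0$ in the quotient. There,

$$CD-DC=\tfrac34(y_jy_k-y_ky_j).$$

So $y_1,y_2,y_3$ generate a nonzero commutative unital algebra. Pass to its quotient by a maximal ideal, which is a field containing $\mathbb R$.

In this field, $AB=0$ says that $y_j+y_k\in\{1,-2\}$. Similarly, $CD=0$ says that $2y_j-y_k=2$ or $2y_k-y_j=2$. The solutions are

$$(y_j,y_k)\in\{(1,0),\ (0,1),\ (-2,0),\ (0,-2)\}.$$

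Thus exactly one member of each of the three pairs from $y_1,y_2,y_3$ is zero, which is impossible. ∎
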